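# Secure Computation of Every Function with Polynomial Communication when Adversarial Nodes Have Bounded Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded multi-party computation (MPC) is motivated by workers of limited storage, yet its security analysis lets colluding workers remember everything. We study $N$ workers, of which $t$ collude. The colluders have unlimited computing power but carry at most $M$ bits from one round to the next.

We prove that every function of $n$ bits can then be computed with zero error and statistical privacy, using communication polynomial in $n$, $M$, $N$ and the security parameter. This holds against $t<N/3$ malicious workers and against any $t<N$ semi-honest workers. With a single worker, we obtain unconditional homomorphic encryption for all functions, and private information retrieval, in the bounded storage model. For general functions the local running time may be exponential.

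We also consider polynomials of degree $d$ in matrices over a degree-$m$ extension of a large enough field. If the sources share a short key and stay online, then $3t+m$ workers, each holding a $1/m$ fraction of the data at a time, suffice without any interaction. They evaluate the polynomial $O(dM)$ times when $m\le M$. For $m=1$, this is optimal up to logarithmic factors among black-box schemes, unless $N/t$ is nearly linear in $d$.

**Index Terms:** multi-party computation, coded computing, bounded storage model, homomorphic encryption.

## I. Introduction

When private data is processed by untrusted machines, two costs matter: the number of machines and the amount they communicate. Classical MPC protocols [2], [3] evaluate a circuit gate by gate, so their communication grows with the circuit size, which is exponential for most functions. Removing this dependence without computational assumptions is tied to long-standing questions on private information retrieval (PIR) [4]. A recent preprint reaches quasipolynomial size in the related model of private simultaneous messages [5].

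Two further limits hold against an unrestricted adversary. General MPC without setup needs an honest majority [2], and PIR from a single server needs communication as large as the database [6].

Coded computing offers two ways to evaluate a polynomial of degree $d$ when each worker holds a $1/m$ fraction of the data and $t$ workers are adversarial.

- Lagrange coded computing [7], like instance hiding [8], evaluates the polynomial along a random curve. It needs no interaction, but it uses $d(m+t-1)+2t+1$ workers.
- Hoseini Najarkolaei, Maddah-Ali and Aref [1] use $3t+2m-1$ workers for every degree, but the workers interact at every multiplication gate.

In both models the storage limit binds only the honest workers. In this paper it also binds the adversarial ones. This is Maurer's bounded storage model [9], in which oblivious transfer, gate-by-gate MPC and additively homomorphic encryption are known [10]–[13]. To our knowledge, polynomial communication for all functions was not known in this model. We achieve it, and we show that the two advantages above can be had together.

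The scheme sends the points of a random curve one at a time, hidden among many uniformly random decoys. Hiding curve points in noise is an old idea, previously used under computational assumptions [14]–[16]. Our analysis is unconditional.

It builds on the theorem of Forbes and Kelley [18], following Haramaty, Lee and Viola [17], that bounded independence plus noise fools small-space algorithms (see [19] for larger alphabets). At a constant noise rate, that theorem needs independence proportional to the adversary's storage. An honest encoder would then need more storage than the adversary. Our main technical result is that $2T$-wise independence suffices against $M\gg T$ bits, over every alphabet, if about a $T/M$ fraction of the stream is genuine.

Section II gives the model and Section III the results. Section IV defines the sharing, and Section V uses it to compute polynomials. Section VI collects the subroutines that Section VII uses for arbitrary functions. Section VIII proves the converse, and Section IX proves privacy.

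## II. Problem Setting

There are $\Gamma$ honest sources, $N$ workers and a master. Source $\gamma$ holds $\mathbf X^{[\gamma]}$, and $\mathbf X$ denotes the tuple of inputs. The master wants $\mathbf Y=\mathbf G(\mathbf X)$. As in [1], all links are private and the workers have a broadcast channel. A scheme runs in synchronous rounds and has three parts.

1. **Sharing.** The sources send messages to the workers. *Offline* sources, as in [1], send only in the first round and have no common randomness. *Streaming* sources may send in every round, and they hold a common secret key that is independent of the inputs.
2. **Computation and communication.** The workers process what they receive and may exchange messages.
3. **Reconstruction.** In the last round each worker sends one message to the master. The master takes no part in earlier rounds.

A fixed coalition $\mathcal S$ of at most $t$ workers, where $1\le t\le N$, is adversarial. *Semi-honest* workers follow the scheme, and *malicious* workers behave arbitrarily.

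**Definition 1.** The coalition has *storage $M$* if everything it carries from one round to the next is a state taking at most $2^M$ values. This includes any data the scheme tells it to keep. Within a round, its computation and memory are unlimited. Its strategy may be randomized and may depend arbitrarily on $\mathbf G$ and on the round number.

Let $\sigma(\mathbf X)$ be the coalition's final state. We write $\mathrm{TV}$ for total variation distance, and $\log$ for the binary logarithm. We require the following for every coalition with storage $M$.

- **Correctness.** The master recovers $\mathbf Y$ with probability one.
- **Privacy for the workers.** For all $\mathbf X,\mathbf X'$, we have $\mathrm{TV}(\sigma(\mathbf X),\sigma(\mathbf X'))\le\epsilon$.
- **Privacy for the master.** If $\mathbf G(\mathbf X)=\mathbf G(\mathbf X')$, the same bound holds for $\sigma$ together with the master's view.

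Such a scheme is called *$\epsilon$-secure*.

**Remark 1.** The model differs from [1] in the storage bound on the coalition and in allowing $\epsilon>0$. The bound is needed only while the scheme runs. The function is public and read-only, and its description is not counted as anyone's storage.

## III. Main Result

Throughout, $\mathrm{poly}$ denotes a fixed polynomial in $n$, $N$, $\lambda$ and $\log M$ that does not depend on the function.

**Theorem 1 (every function).** *Let the sources hold $n$ bits in total, and let $f:\{0,1\}^n\to\{0,1\}^n$ be arbitrary. For all $M$ and $\lambda$, there is a $2^{-\lambda}$-secure scheme for $f$ with offline sources in each of the following cases.*

1. *The coalition is malicious and $N\ge3t+1$. The total communication is $M\cdot\mathrm{poly}$ bits, and an honest worker stores $\mathrm{poly}$ bits.*
2. *The coalition is semi-honest and $N\ge t+1$. The total communication is $M^2\cdot\mathrm{poly}$ bits, and an honest worker stores $O(\sqrt M)+\mathrm{poly}$ bits.*

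*In case 2 the sources may be the workers themselves. Privacy then holds for all pairs of inputs that agree on the coalition's own bits.*

**Theorem 2 (one worker).** *For all $n,M,\lambda$, there is a secret-key encryption scheme for $\mathbf x\in\{0,1\}^n$, with a key of $\kappa=O(\sqrt M+\lambda+\log n)$ bits, that has the following properties.*

1. *An encryption is a stream of $M^{3/2}\cdot\mathrm{poly}$ bits.*
2. *A worker holding any $f:\{0,1\}^n\to\{0,1\}$ can read the stream once and output $\kappa+1$ bits. From these and the key, $f(\mathbf x)$ is recovered without error and without knowing $f$.*
3. *The encoder and the honest worker store $O(\sqrt M)+\mathrm{poly}$ bits.*
4. *For any two sequences of $\ell$ inputs encrypted under one key, the final states of a worker with storage $M$ are within distance $\ell\,2^{-\lambda}$.*

**Remark 2.** Taking $f$ to be a database of $2^n$ bits, Theorem 2 gives single-server PIR with communication polynomial in $n$, $M$ and $\lambda$. Both this and the last assertion of Theorem 1 are impossible without a storage bound [6], [2]. In both theorems the workers evaluate the multilinear extension of $f$, which takes little space but may take exponential time.

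For polynomials, no interaction is needed. Let $\mathbb F$ be a field with $q$ elements. Let $P\in\mathbb F[z]$ be monic of degree $m\ge1$, and put $\mathbb A=\mathbb F[z]/(P)$. If $P$ is irreducible, a matrix over $\mathbb A$ is a matrix over $\mathbb F_{q^m}$. If $P$ has $m$ distinct roots in $\mathbb F$, it is a batch of $m$ matrices, as in [7].

For an integer $1\le T\le M$, let $K$ and then $L$ be the least powers of two with
$$K\ge(d+1)(m+2T),\qquad L\ge128\,KM/T.\tag{1}$$
Thus $L\le512\,(d+1)(2+m/T)M$, which is $O(dM)$ when $T\ge m$.

**Theorem 3 (no interaction).** *Let $\mathbf X^{[\gamma]}\in\mathbb A^{k\times k}$. Let each entry of $\mathbf G(\mathbf X)\in\mathbb A^{k\times k}$ be a polynomial over $\mathbb A$ of degree at most $d$ in the input entries. Assume that $M\ge\max\{T,\,tk^2\log q\}$ and $q\ge\max\{L,N\}+m$.*

*With streaming sources, there is a $2L2^{-T}$-secure scheme if $N\ge3t+m$ in the malicious case, and if $N\ge t+m$ in the semi-honest case. The workers never communicate with each other. In each of $L$ rounds, a worker receives $\Gamma k^2+1$ symbols of $\mathbb F$ and makes one evaluation of the polynomial over $\mathbb F$. It keeps $k^2$ symbols between rounds and finally sends them to the master.*

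**Remark 3.** In Theorem 3, the number of workers does not depend on the degree, and the communication does not depend on the circuit size. Apart from one extra symbol and scratch space for the evaluation, a worker holds a $1/m$ fraction of each input and of the output. A source stores $2Tk^2$ extra symbols and a key of $O(K\log L)$ bits.

The price is that the sources upload $L$ shares, where [1] uploads one. The scheme therefore saves communication only for large circuits.

To state the converse, define an *evaluation scheme of degree $d$*. It maps $\mathbf x\in\mathbb F^n$ to random queries $\mathbf y_1,\dots,\mathbf y_L\in\mathbb F^n$. Query $i$ is shown in round $i$ to a worker fixed in advance. The values of an unknown polynomial of degree at most $d$ at the queries must determine its value at $\mathbf x$. Equivalently, with probability one, every such polynomial that vanishes at all queries vanishes at $\mathbf x$. For $m=1$, both Lagrange coded computing and Theorem 3 yield evaluation schemes.

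**Theorem 4 (converse).** *Put $r=\lceil\log 2L\rceil$ and $b=r\lceil\log q\rceil$, and assume $n\ge r$ and $M>b$. If an evaluation scheme of degree $d$ has privacy for the workers with $\epsilon<1/(2N)$, then*
$$d<r\left(\lceil N/t\rceil+2bL/M\right).$$

**Remark 4.** Hence either $\lceil N/t\rceil>d/(2r)$, as in Lagrange coded computing, or $L>dM/(4r^2\lceil\log q\rceil)$. Lagrange coded computing needs about $dt$ evaluations. So, up to logarithmic factors, one bit of adversarial storage costs as much as one colluding worker.

The schemes are given in Sections V and VII, and their privacy is proved in Section IX.

## IV. Polynomial Sharing with Decoys

Identify $\mathbb A$ with the polynomials of degree less than $m$. List the input entries as a vector $\mathbf X(z)\in\mathbb A^n$. Fix distinct $\alpha_1,\alpha_2,\ldots\in\mathbb F$ that are not roots of $P$. Put $\rho=4K/L$, which is a power of $1/2$.

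**Definition 2.** A *decoy sharing* of $\mathbf X$ is generated as follows.

1. Include each $i\in[L]$ in a set $\mathcal R$ independently with probability $\rho$. If $|\mathcal R|\notin[K,8K]$, replace $\mathcal R$ by $[K]$.
2. Choose $\mathbf R(z)\in\mathbb F[z]^n$ uniformly among vectors of degree less than $2T$. Put $\mathbf U(z)=\mathbf X(z)+P(z)\mathbf R(z)$.
3. For $i\in\mathcal R$, put $\mathbf y_i=\mathbf U(\alpha_i)$. For $i\notin\mathcal R$, choose $\mathbf y_i\in\mathbb F^n$ uniformly and independently.

For $i\in\mathcal R$, let $c_i\in\mathbb A$ be the Lagrange basis polynomial of $\alpha_i$ for the nodes $\{\alpha_j:j\in\mathcal R\}$, reduced modulo $P$. For $i\notin\mathcal R$, put $c_i=0$.

Writing each coefficient of $\mathbf G$ as a polynomial in $z$ of degree less than $m$ gives a polynomial map $\widetilde{\mathbf G}(z,\cdot)$ over $\mathbb F$. Put $\mathbf V_i=\widetilde{\mathbf G}(\alpha_i,\mathbf y_i)$. If $\mathbf G$ has coefficients in $\mathbb F$, this is simply $\mathbf G(\mathbf y_i)$.

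**Lemma 5.** *We always have $\mathbf G(\mathbf X)=\sum_{i=1}^Lc_i\mathbf V_i$.*

*Proof.* The polynomial $\mathbf h(z)=\widetilde{\mathbf G}(z,\mathbf U(z))$ has degree at most $m-1+d(m+2T-1)<K\le|\mathcal R|$. It takes the value $\mathbf V_i$ at $\alpha_i$ for each $i\in\mathcal R$, and it is congruent to $\mathbf G(\mathbf X)$ modulo $P$. Interpolate $\mathbf h$ and reduce modulo $P$. ∎

A *streaming algorithm with storage $B$* has at most $2^B$ states and starts in a state independent of its input. On reading symbol $y$ in position $i$, it moves according to a stochastic matrix $W_i(y)$.

**Lemma 6.** *Consider any $\mathbf X$ and any streaming algorithm with storage $2M$. Its final state on $\mathbf y_1,\dots,\mathbf y_L$ is within distance $L2^{-T}$ of its final state on independent uniform symbols.*

Lemma 6 is proved in Section IX.

## V. Computing a Polynomial Without Interaction

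The workers evaluate the polynomial at every point of the stream. They receive the coefficients $c_i$ only in shared form, so they do not learn which evaluations count.

**Algorithm 1.**

*Initializing.* The key of the sources is $\mathcal R$. Each source draws its own block of $\mathbf R(z)$. Each worker $j$ sets $\mathbf Y_j=0\in\mathbb F^{k\times k}$.

*In round $i=1,\dots,L$:*

1. Each source sends its own block of $\mathbf y_i$ to all workers.
2. Source 1 draws a uniform polynomial $Q_i$ of degree less than $t$ and forms $C_i=c_i+PQ_i$. It sends $C_i(\alpha_j)$ to worker $j$.
3. Worker $j$ computes $\mathbf V_i$ and adds $C_i(\alpha_j)\mathbf V_i$ to $\mathbf Y_j$.

*Reconstruction.* Worker $j$ sends $\mathbf Y_j$ to the master.

Let $\mathbf E(z)=\sum_iC_i(z)\mathbf V_i$. An honest worker $j$ sends $\mathbf E(\alpha_j)$. By construction and Lemma 5,
$$\deg\mathbf E<m+t,\qquad\mathbf E\bmod P=\mathbf Y.\tag{2}$$
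If $N\ge3t+m$, Reed–Solomon decoding recovers $\mathbf E$ despite $t$ errors. Without errors, $N\ge t+m$ suffices. This proves the correctness and the costs in Theorem 3.

## VI. Preliminaries

### A. Encryption from parity learning

Raz [12] encrypts a bit $a$ under a uniform key $\mathbf s\in\mathbb F_2^\kappa$ as $(\mathbf g,\langle\mathbf g,\mathbf s\rangle+a)$, where $\mathbf g$ is fresh and uniform. A sum of ciphertexts decrypts to the sum of the plaintexts, a property used by Guan and Zhandry [13].

We use [12, Theorem 1] in the following form. There is $\alpha>0$ such that a streaming algorithm with storage $\kappa^2/25$, reading at most $2^{\alpha\kappa}$ encryptions of zero, guesses $\mathbf s$ with probability $O(2^{-\alpha\kappa})$. The next lemma is the consequence for encryption noted in [12].

**Lemma 7.** *There are constants $\beta,\kappa_0>0$ such that the following holds for $\kappa\ge\max\{\kappa_0,5\sqrt M\}$. For any fixed sequence of $\ell$ bits, the final state of a streaming algorithm with storage $M$ on their encryptions is within distance $\ell2^{-\beta\kappa}$ of its final state on $\ell$ uniform strings.*

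*Proof.* Take $\beta=\alpha/3$. We may assume $\ell\le2^{\beta\kappa}$. Fixed plaintexts can be absorbed into the transitions, and random coins can be fixed by averaging. So the state after any number of ciphertexts allows $\mathbf s$ to be guessed only with probability $\delta=O(2^{-\alpha\kappa})$.

By the leftover hash lemma, the next ciphertext is within distance $\sqrt\delta\le2^{-\beta\kappa}$ of a uniform string, jointly with that state. Replace the ciphertexts by uniform strings one at a time, starting from the last. ∎

### B. Sharing a product

A *product box* takes a bit $a$ from one worker and a bit $a'$ from another. It gives a uniform bit $v$ to the second worker and $aa'+v$ to the first. We implement it in the manner of [13].

The first worker draws a fresh key. It sends, one per round, an encryption $\mathbf e_0$ of $a$ and encryptions $\mathbf e_1,\dots,\mathbf e_{2\kappa}$ of zero. The second worker draws $v$, and draws a fresh uniform bit $w_i$ in each round. It accumulates and returns
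$$a'\mathbf e_0+\sum_{i=1}^{2\kappa}w_i\mathbf e_i+(\mathbf0,v).$$
This decrypts to $aa'+v$. The cost is $O(\kappa^2)$ communication and $O(\kappa)$ storage.

**Lemma 8.** *Let $\kappa$ be as in Lemma 7, and let the coalition be semi-honest with storage $M$. One run can be replaced by an ideal product box and a simulator that uses only the coalition's state and outputs. The joint distribution of all workers' states changes by at most $2(2\kappa+1)2^{-\beta\kappa}+2^{-\kappa}$.*

*Proof.* Fix all states before the run. If both or neither of the two workers are corrupted, the simulation is exact.

Suppose only the second worker is corrupted. Fix $v$, and hence both outputs. The simulator runs the subroutine with $a=0$. Two applications of Lemma 7 give the first error term.

Suppose only the first worker is corrupted. The vectors $\mathbf g$ in $\mathbf e_1,\dots,\mathbf e_{2\kappa}$ span $\mathbb F_2^\kappa$ except with probability at most $2^{-\kappa}$. When they span, the reply is distributed as a fresh encryption of the first worker's output. The simulator generates such an encryption. ∎

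### C. Evaluating a circuit

Let $C$ be a Boolean circuit with inputs from, and outputs to, the $N$ workers. We use two classical protocols, whose communication and storage are polynomial in $|C|$ and $N$.

- The BGW protocol tolerates $t<N/3$ malicious workers [2], [22].
- The GMW protocol tolerates $t<N$ semi-honest workers, given polynomially many ideal product boxes [3], [23].

Both are perfectly secure in the following sense. For every adversary and every initial state, the joint distribution of its final state and the honest outputs equals that of an ideal execution. In the ideal execution, a simulator gets the initial state, supplies the corrupted inputs, and receives only the corrupted outputs of $C$. In the semi-honest case it supplies the prescribed inputs.

## VII. Computing an Arbitrary Function

Take $m=1$, $P=z$, $d=n$ and
$$T=\lambda+13+\lceil\log((n+1)M)\rceil.$$
Increasing $M$ by $O(\lambda+\log n)$ if necessary, we may assume $M\ge T$. By (1), $L\le1536(n+1)M$, so
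$$L2^{-T}\le2^{-\lambda-2}.\tag{3}$$
Let $\mathbb F$ have $q=2L$ elements, so that its characteristic is two. Let
$$\mathbf G(\mathbf y)=\sum_{\mathbf a\in\{0,1\}^n}f(\mathbf a)\prod_{j=1}^n(1+a_j+y_j).$$
This polynomial has degree at most $n$ and agrees with $f$ on $\{0,1\}^n$. Given read-only access to $f$, it can be evaluated in $O(n\log q)$ space.

### A. One worker

Choose a basis $(\omega_j)$ of $\mathbb F$ over $\mathbb F_2$ and an $\mathbb F_2$-linear map $\tau:\mathbb F\to\mathbb F_2$ with $\tau(1)=1$. Let $\kappa$ be the least integer allowed by Lemma 7 with
$$L(\log q)2^{-\beta\kappa}\le2^{-\lambda-2}.\tag{4}$$

To encrypt $\mathbf x$, generate a fresh decoy sharing. After each $\mathbf y_i$, send encryptions of the bits $\tau(c_i\omega_j)$, one per round.

The worker writes $\mathbf G(\mathbf y_i)=\sum_jv_{ij}\omega_j$ with $v_{ij}\in\mathbb F_2$. It adds up the ciphertexts for which $v_{ij}=1$. By Lemma 5, the sum decrypts to
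$$\sum_{i,j}v_{ij}\,\tau(c_i\omega_j)=\tau(\mathbf G(\mathbf x))=f(\mathbf x).$$
The stream has $L(n+\kappa+1)\log q$ bits. The encoder keeps only $\mathbf x$, $\mathbf s$, $\mathcal R$ and $\mathbf R(z)$. This proves parts 1–3 of Theorem 2.

### B. Offline sources

Consider an imaginary dealer whose state consists of $\mathbf x$, $\mathbf R(z)$, the list $\mathcal R$ and an accumulator, initially zero. It proceeds as follows.

1. It draws $\mathbf R(z)$. It builds $\mathcal R$ in $L$ further steps, one biased coin at a time, setting an overflow flag if the list would exceed $8K$ entries. It then applies the replacement rule of Definition 2.
2. For $i=1,\dots,L$, it announces $\mathbf y_i$. In the next step it adds $c_i\mathbf V_i$ to the accumulator.
3. It erases everything except the accumulator, which now equals $f(\mathbf x)$.

The state has $\mathrm{poly}$ bits. Each step is a Boolean circuit of size $\mathrm{poly}$ acting on the state and on fresh random bits, provided $\mathbf V_i$ is treated as a constant of the circuit. This is legitimate because $\mathbf y_i$ has been announced, so every worker computes $\mathbf V_i=\mathbf G(\mathbf y_i)$ by itself. No circuit for $f$ is ever evaluated securely.

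The workers hold the dealer's state in shared form. In case 1 of Theorem 1, each bit is Shamir-shared with degree $t$ over a binary field with more than $N$ elements. In case 2, each bit is the XOR of $N$ shares. The sources only share their input bits in this form.

For each step of the dealer, the workers use Section VI-C to evaluate a circuit that does three things:

- It reconstructs the state, correcting up to $t$ errors in case 1.
- It performs the step, and outputs $\mathbf y_i$ to everyone if the step announces it.
- It outputs a fresh sharing of the new state.

Each random bit of the circuit is the XOR of bits supplied by all workers. In case 2, the product boxes are implemented one at a time as in Section VI-B. Finally, the workers send their shares of $f(\mathbf x)$ to the master.

The output is always correct, and $O(L)$ circuits are evaluated. In case 2 there are $M\cdot\mathrm{poly}$ product boxes. We choose $\kappa=O(\sqrt M+\lambda+\log(nN))$ so that their errors in Lemma 8 sum to at most $2^{-\lambda-2}$. This gives the costs in Theorem 1.

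## VIII. Proof of the Converse

Split the workers into $\lceil N/t\rceil$ coalitions of size at most $t$. Put $w=\lfloor(M-1)/b\rfloor$, so that $w\ge M/(2b)$. Split the queries of each coalition into consecutive windows of $w$ queries, the last possibly shorter. The total number of windows is at most $\lceil N/t\rceil+2bL/M$. Suppose, for a contradiction, that $d$ is at least $r$ times this bound.

Say that a window *covers* $\mathbf a\in\{0,1\}^r$ if every multilinear polynomial in the first $r$ variables that vanishes on the window also vanishes at $\mathbf a$. Covering has two properties.

First, on input $(\mathbf a,\mathbf0)$, some window covers $\mathbf a$. Otherwise, choose for each window a multilinear polynomial that vanishes on it but not at $\mathbf a$. Their product has degree at most $d$ and vanishes at every query, but not at the input. This contradicts the definition of an evaluation scheme.

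Second, a window of $j$ queries covers at most $j$ points. Indeed, on multilinear polynomials, evaluation at a covered point lies in the span of the $j$ evaluations at the queries. Evaluations at distinct points of $\{0,1\}^r$ are linearly independent.

For a fixed $\mathbf a$, a coalition can detect whether one of its windows covers $\mathbf a$. It stores the first $r$ coordinates of the queries in the current window and one flag, which takes $wb+1\le M$ bits. Let $\pi_{\mathcal S}(\mathbf a,\mathbf x)$ be the probability that coalition $\mathcal S$ raises the flag on input $\mathbf x$. The two properties give
$$\sum_{\mathcal S}\pi_{\mathcal S}(\mathbf a,(\mathbf a,\mathbf0))\ge1\ \text{ for all }\mathbf a,\qquad 2^{-r}\sum_{\mathbf a}\sum_{\mathcal S}\pi_{\mathcal S}(\mathbf a,\mathbf0)\le\frac L{2^r}\le\frac12 .$$
Hence, for some $\mathbf a$ and some $\mathcal S$, the flag distinguishes $(\mathbf a,\mathbf0)$ from $\mathbf0$ with advantage at least $1/(2N)$. This contradicts privacy and proves Theorem 4. ∎

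## IX. Proof of Privacy

### A. Overview of privacy

Privacy rests on the following theorem, whose bound does not depend on the alphabet.

**Theorem 9.** *Let $\Omega$ be a finite set. Let $u\in\Omega^L$ be random, with any $2T$ coordinates independent and uniform. Form $y$ by keeping each $u_i$ independently with probability $\rho$, and otherwise replacing it by a fresh uniform symbol. Let $B\ge2T$. For every streaming algorithm with storage $B$, the final states on $y$ and on a uniform input are within distance*
$$\frac L2\left(\frac{8\rho B}{T}\right)^T.$$

The decomposition of Forbes and Kelley [18] reduces the theorem to bounding the degree-$T$ part of the probability of reaching each state. They bound it in $L^2$, which loses a factor exponential in $B$. We instead move the degree-$T$ projection onto the density of $u$. Bounded independence survives conditioning on a few coordinates, and this lets us control high moments of the projected density.

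We use the following notation. Expectations over $\Omega^L$ are uniform unless $u$ appears. Let $\mathrm E_i$ average over coordinate $i$. Put $\Delta_i=\mathrm{id}-\mathrm E_i$ and $\Delta_J=\prod_{i\in J}\Delta_i$. Every function has the orthogonal Hoeffding decomposition
$$\Phi=\sum_{I\subseteq[L]}\Phi_I,\qquad\Phi_I=\Delta_I\prod_{i\notin I}\mathrm E_i\,\Phi,$$
where $\Phi_I$ depends only on the coordinates in $I$. Put $\mathrm N_\theta=\prod_i(\mathrm E_i+\theta\Delta_i)$, so that $\mathrm N_\theta\Phi=\sum_I\theta^{|I|}\Phi_I$. We write $\bar J=[L]\setminus J$.

### B. Two moment bounds

The first bound is a Rosenthal-type inequality, of the kind used in global hypercontractivity [20], [21]. We prove the form we need.

**Lemma 10.** *Let $p\ge2$ and $\theta=1/(2p)$. For every function $\Phi$ from $\Omega^L$ to a Euclidean space,*
$$\mathbb E\|\mathrm N_\theta\Phi\|^p\le\sum_{J\subseteq[L]}\mathbb E_{y_J}\Big(\mathbb E_{y_{\bar J}}\|\Delta_J\Phi\|^2\Big)^{p/2}.$$

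*Proof.* Let $a$ be a fixed vector and $\xi$ a random vector of mean zero. The Hessian of $v\mapsto\|v\|^p$ has norm at most $p^2\|v\|^{p-2}$. Taylor's formula gives
$$\mathbb E\|a+\theta\xi\|^p\le\|a\|^p+\tfrac18\,\mathbb E\big[\|\xi\|^2(\|a\|+\theta\|\xi\|)^{p-2}\big].$$
Since $(\|a\|+\theta\|\xi\|)^{p-2}\le e^{1/2}\max\{\|a\|,\|\xi\|\}^{p-2}$, we obtain
$$\begin{aligned}\mathbb E\|a+\theta\xi\|^p&\le\|a\|^p+\|a\|^{p-2}\,\mathbb E\|\xi\|^2+\mathbb E\|\xi\|^p\\&\le\big(\|a\|^2+\mathbb E\|\xi\|^2\big)^{p/2}+\mathbb E\|\xi\|^p.\end{aligned}\tag{5}$$

Now use induction on $L$. The case $L=0$ is an equality. Let $\mathrm N'$ be the operator $\mathrm N_\theta$ on the first $L-1$ coordinates. Apply (5) in the last coordinate, with $a=\mathrm E_L\mathrm N'\Phi$ and $\xi=\Delta_L\mathrm N'\Phi$. This gives
$$\mathbb E\|\mathrm N_\theta\Phi\|^p\le\mathbb E_{y_1,\dots,y_{L-1}}\big(\mathbb E_{y_L}\|\mathrm N'\Phi\|^2\big)^{p/2}+\mathbb E\|\mathrm N'\Delta_L\Phi\|^p .$$
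For the first term, regard $\Phi$ as a function of $L-1$ coordinates whose values are functions of $y_L$, with the $L^2$ norm. The induction hypothesis bounds this term by the summands with $L\notin J$. For the second term, apply the hypothesis to $\Delta_L\Phi$ for each fixed $y_L$. This gives the summands with $L\in J$. ∎

**Lemma 11.** *Let $u$ be as in Theorem 9. Let $\mathcal F$ be any family of $T$-element subsets of $[L]$, and put $\Pi g=\sum_{I\in\mathcal F}g_I$. For all $p\ge2$ and $g:\Omega^L\to\mathbb R$,*
$$\mathbb E\,|\Pi g(u)|\le(4p)^T\,\|g\|_{p/(p-1)}.$$

*Proof.* Let $\nu$ be the density of $u$ with respect to the uniform distribution. Put $\phi=\nu\cdot\operatorname{sign}(\Pi g)$. Since $\Pi$ is an orthogonal projection,
$$\mathbb E|\Pi g(u)|=\langle\Pi g,\phi\rangle=\langle g,\Pi\phi\rangle.$$
By Hölder's inequality, it suffices to prove $\|\Pi\phi\|_p\le(4p)^T$.

Fix $J$ with $|J|\le T$, and fix $w\in\Omega^J$. Since $u_J$ is uniform, $\nu(w,\cdot)$ is the density of $u_{\bar J}$ given $u_J=w$. Under this conditioning, any $2T-|J|$ of the remaining coordinates are independent and uniform.

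Let $\psi$ be a function on $\Omega^{\bar J}$ whose Hoeffding components all have size $T-|J|$. Then $\psi^2$ is a sum of functions of at most $2T-2|J|$ coordinates each. Therefore
$$|\langle\phi(w,\cdot),\psi\rangle|\le\mathbb E\big[\,|\psi(u_{\bar J})|\;\big|\;u_J=w\big]\le\mathbb E\big[\psi(u_{\bar J})^2\;\big|\;u_J=w\big]^{1/2}=\|\psi\|_2 .$$
Hence the projection of $\phi(w,\cdot)$ onto the components of size $T-|J|$ has norm at most one.

For fixed $y_J$, the function $\Delta_J\phi(y_J,\cdot)$ is a signed sum of $2^{|J|}$ averages of such restrictions $\phi(w,\cdot)$. The function $\Delta_J\Pi\phi(y_J,\cdot)$ is its projection onto the components $I\setminus J$ with $J\subseteq I\in\mathcal F$. Consequently,
$$Z_J(y_J):=\mathbb E_{y_{\bar J}}(\Delta_J\Pi\phi)^2\le4^{|J|}\le4^T.$$
Also, $Z_J=0$ when $|J|>T$. Each $I\in\mathcal F$ has $2^T$ subsets, so
$$\sum_J\mathbb EZ_J=2^T\|\Pi\phi\|_2^2=2^TZ_\emptyset\le2^T.$$
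Since $\mathrm N_\theta\Pi\phi=\theta^T\Pi\phi$, Lemma 10 yields
$$(2p)^{-Tp}\,\|\Pi\phi\|_p^p\le\sum_J\mathbb EZ_J^{p/2}\le4^{T(p/2-1)}\,2^T\le2^{Tp}.$$
Taking $p$-th roots completes the proof. ∎

### C. Proof of privacy for the sharing

*Proof of Theorem 9.* Let the row vector $\pi_0$ be the initial distribution of the state. Put $\overline W_i=\mathbb EW_i$ and $D_i(\cdot)=W_i(\cdot)-\overline W_i$. On a uniform input, the final distribution is $\pi_0\overline W_1\cdots\overline W_L$. On $y$, it is
$$\mathbb E_u\Big[\pi_0\prod_{i=1}^L\big(\overline W_i+\rho D_i(u_i)\big)\Big].$$

Expand the product. The term with no factor $D_i$ is the uniform case. A term with between $1$ and $T-1$ such factors has mean zero, because the corresponding $u_i$ are independent and uniform.

Group the remaining terms by the position $i$ of their $T$-th factor $D$. The difference of the two distributions is then
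$$\rho^T\sum_{i=1}^L\mathbb E_u\Big[H_i(u)\prod_{j>i}\big(\overline W_j+\rho D_j(u_j)\big)\Big].\tag{6}$$
Here $H_i$ is $\pi_0$ times the sum of all products over the first $i$ positions that have exactly $T$ factors $D$, one of them in position $i$, and $\overline W$ elsewhere.

Let $g_{i,\sigma}:\Omega^L\to[0,1]$ be the probability of being in state $\sigma$ after $i$ symbols, as a function of the input. The $\sigma$-entry of $H_i$ is $\Pi_ig_{i,\sigma}$, where $\Pi_i$ is the projection for the family $\{I:|I|=T,\ \max I=i\}$.

Each later factor in (6) equals $(1-\rho)\overline W_j+\rho W_j(u_j)$. It is stochastic, so it does not increase the $\ell_1$ norm. By Lemma 11, the $\ell_1$ norm of (6) is at most
$$\rho^T(4p)^T\sum_{i=1}^L\sum_\sigma\|g_{i,\sigma}\|_{p/(p-1)}.$$
We have $0\le g_{i,\sigma}\le1$ and $\sum_\sigma\mathbb Eg_{i,\sigma}=1$. Since there are at most $2^B$ states, Hölder's inequality gives
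$$\sum_\sigma\|g_{i,\sigma}\|_{p/(p-1)}\le\sum_\sigma(\mathbb Eg_{i,\sigma})^{1-1/p}\le2^{B/p}.$$
Take $p=B/T\ge2$. The $\ell_1$ norm is then at most $L(8\rho B/T)^T$, and the total variation distance is half of it. ∎

*Proof of Lemma 6.* Put $u_i=\mathbf U(\alpha_i)$. Any $2T$ of these are independent and uniform, because $P(\alpha_i)\ne0$ and $\mathbf R$ is uniform of degree less than $2T$.

First omit the replacement of $\mathcal R$ in Definition 2. Theorem 9 applies with $B=2M$. By (1), $8\rho B/T\le1/2$, so the distance is at most $\frac L22^{-T}$.

The original size of $\mathcal R$ is binomial with mean $4K$. By the Chernoff bounds, the replacement occurs with probability at most $e^{-9K/8}+e^{-4K/3}$. This is at most $2^{-T}$, because $K\ge2T$. The two errors sum to at most $L2^{-T}$. ∎

### D. Proof of privacy for Theorem 3

Enlarge $\mathcal S$ to a set $\mathcal S'$ of exactly $t$ workers. In round $i$, the values $C_i(\alpha_j)$ for $j\in\mathcal S'$ are uniform. They are independent of the decoy sharing and of all earlier rounds.

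Define a streaming algorithm that keeps the coalition's state and the honestly computed accumulators $\mathbf Y_j$ for $j\in\mathcal S'$. On reading $\mathbf y_i$, it draws these $t$ values itself, runs one round of the coalition, and updates the accumulators. Its storage is at most $M+tk^2\log q\le2M$. By Lemma 6, its final state is within distance $L2^{-T}$ of a distribution that does not depend on $\mathbf X$. The triangle inequality gives privacy for the workers.

By (2), $\mathbf E$ is determined by $\mathbf Y$ and its values at the $t$ points $\alpha_j$, $j\in\mathcal S'$. The coalition's messages to the master are generated from its state. So the coalition's final state and the master's view can be sampled jointly from $\mathbf Y$ and the final state of the streaming algorithm. This gives privacy for the master. ∎

### E. Proof of privacy for Theorem 2

Fix the $\ell$ decoy sharings, which are independent of the key. The worker is then a streaming algorithm that reads encryptions of $\ell L\log q$ fixed bits. By Lemma 7 and (4), replacing these by uniform strings changes the distribution of its final state by at most $\ell2^{-\lambda-2}$.

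Now let the sharings be random again, and treat the uniform strings as the worker's own coins. Replace the $\ell$ independent sharings by uniform streams, one at a time. By Lemma 6 and (3), this costs at most another $\ell2^{-\lambda-2}$. The resulting distribution does not depend on the inputs, and the triangle inequality proves part 4. ∎

### F. Proof of privacy for Theorem 1

In case 2, first use Lemma 8 to replace every product subroutine by an ideal box. The total error is at most $2^{-\lambda-2}$. In both cases, next replace every circuit evaluation by its ideal execution, which changes no distribution. The simulators may use unlimited memory during an evaluation. Between evaluations, only the coalition's $M$-bit state remains.

In the ideal executions, the corrupted inputs do not affect the reconstructed state. The circuit's random bits are uniform and independent of the coalition's state and inputs, because an honest worker contributes to each of them. So the dealer runs exactly as specified, and it announces a decoy sharing of $\mathbf x$.

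The coalition's only other outputs are at most $t$ shares of each fresh sharing. These are uniform and independent of the dealer's run. Its shares of the honest inputs are also uniform. Therefore its state evolves as a streaming algorithm with storage $M$ that reads $\mathbf y_1,\dots,\mathbf y_L$. Neither the transitions nor the initial distribution depend on the honest inputs. This remains true in case 2 when corrupted workers are sources.

By Lemma 6 and (3), the state before the last circuit is within distance $2^{-\lambda-2}$ of a distribution that does not depend on the honest inputs. The last circuit outputs only a fresh sharing of $f(\mathbf x)$. Hence the coalition's final state can be sampled from its previous state alone. Jointly with the master's view, it can be sampled from that state and $f(\mathbf x)$.

The total error for one input is at most $2^{-\lambda-1}$. The triangle inequality gives both privacy conditions. ∎
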